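# Lower Bounds for Pure Dynamic Programming Pricing Routines on Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

For vehicle routing with time windows on a road network with arc set $\tilde A$, customer set $C$ and horizon $T$, Letchford and Nasiri price non-elementary routes in $\mathcal O(|\tilde A|T)$ time and elementary routes in $\mathcal O(2^{|C|}|\tilde A|T)$ time. We ask whether unlimited pre-processing could always yield a smaller recursion. For pure dynamic programs, which perform a fixed sequence of additions and minimisations, we prove unconditional lower bounds. When $T$ is at least $|\tilde A|$ and polynomial in it, the first running time is optimal up to a constant factor, even if only the dual prices change between calls. This holds on planar directed networks, and also on general networks with at most $|\tilde A|^{1/2}$ customers, up to a constant factor. If arc costs may change too, the second running time is optimal up to a factor $\mathcal O(|C|^5)$ on general networks, for $25|C|^2\le|\tilde A|\le T\le|\tilde A|^{|C|/25}$.

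**Keywords:** Vehicle routing, column generation, dynamic programming, tropical circuits.

## 1 Introduction

The leading exact algorithms for the *Vehicle Routing Problem with Time Windows* (VRPTW), and for its uncapacitated version, the m-TSPTW, use column generation. They call a *pricing routine* many times on one instance, with different dual prices.

On a road network, pricing must respect the trade-off between cheap paths and quick ones. Garaix *et al.* [5] store the alternatives in a multi-graph. Letchford and Nasiri [14] price on the network itself, in $\mathcal O(|\tilde A|T)$ time for non-elementary routes and $\mathcal O(2^{|C|}|\tilde A|T)$ time for elementary ones. They handle a vehicle capacity $Q$ at the expense of a further factor $Q$.

These are only two of many possible representations. One could contract part of the network, merge states, reorder the decisions, or assemble routes from several fragments. Since pricing is repeated so often, even an expensive search for a good representation might pay off. This leads to our question: *given unlimited time to study the instance, can one always find a much smaller pricing recursion than those of [14]?*

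We answer it for *pure* dynamic programs, meaning fixed sequences of additions and minimisations that may be tailored to the instance in any way. Let $M$ bound the number of arcs.

- For elementary routes with at most $k$ customers, $\Omega(2^kMT/k^5)$ operations can be necessary if the recursion must accept arbitrary arc costs and $25k^2\le M\le T\le M^{k/25}$.
- For non-elementary routes, $\Omega(MTQ)$ operations can be necessary, or $\Omega(MT)$ without capacities, if $T\ge M$ and $T,Q$ are polynomial in $M$. This holds even when the costs are known in advance and the network is planar of maximum degree three.
- If planarity and the degree bound are dropped, the non-elementary bounds hold with only $\sqrt M$ customers. Thus the factor $M$ remains even when the recursion has far fewer than $M$ inputs.

All our networks are directed. The results do not cover algorithms whose sequence of operations depends on the prices, such as labelling with dominance tests.

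Section 2 discusses earlier work, and Section 3 sets out the model and two tools. Sections 4 and 5 treat elementary and non-elementary routes, respectively. Section 6 lists some open cases.

## 2 Literature Review

We recall the pricing routines in Subsection 2.1 and the known lower bounds in Subsection 2.2.

### 2.1 Pricing on road networks

An instance of the *Steiner* VRPTW [14] consists of a network $(\tilde V,\tilde A)$ with arc costs and times, a depot, a horizon $T$, a capacity $Q$, and customers $C\subset\tilde V$ with demands, service times and time windows. Dropping demands and capacity gives the Steiner m-TSPTW.

A *route* is a closed walk from the depot that obeys these restrictions. On each arrival at a customer, it either performs a service or passes through. It is *elementary* if no customer is serviced twice. Given prices $\pi\ge0$, the pricing problem asks for

$$F=\min_r\Big(c_r-\sum_{i\in C}a_{ir}\pi_i\Big),$$

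where $c_r$ is the cost of route $r$ and $a_{ir}$ counts its services at $i$.

The routines of [5, 14] adapt the classical dynamic programming (DP) approach (e.g., [4]). Ben Ticha *et al.* [2] compared the two representations experimentally within branch-and-price.

### 2.2 Lower bounds for dynamic programming

Pure DP algorithms are also called *tropical circuits*; see Jukna [10]. Jerrum and Snir [8] proved that the usual subset recursion for the travelling salesman problem is optimal in this model. Kluk and Nederlof [12] recently gave lower bounds in terms of pathwidth. Neither result involves a time horizon.

The closest results on pseudo-polynomial running times are the following two.

- Abboud *et al.* [1] showed that the $\mathcal O(|\tilde A|T)$ bound for bicriteria paths is essentially optimal if the Strong Exponential Time Hypothesis holds. This covers arbitrary algorithms, but is conditional and does not allow free pre-processing.
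- Jukna [9] showed that the standard knapsack recursion has essentially the fewest states among *incremental* algorithms. These process one item at a time, and the item sizes are part of their input.

In our setting, all times and demands are known in advance, and partial solutions can be combined in any order.

We borrow several ideas. The decomposition into products in Lemma 1 is standard [8, 10]. Random hard instances go back at least to Chvátal [3], and costs that fall as times rise to Hansen [7]. The proof of Theorem 3 uses the spectral bound on rectangles from communication complexity [13], and a variant of Nechiporuk's argument for counting wires (see [11]).

## 3 Pricing Recursions

A *recursion* is a finite list of *gates*. Each gate is an input, a real constant, or the minimum or sum of two earlier gates, called its *operands*. The last gate is the output, and the *size* is the number of gates. For a given instance, we distinguish two kinds.

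- A *fixed-cost* recursion has inputs $-\pi_i$ and outputs $F$ for all $\pi\ge0$.
- A *variable-cost* recursion also has the arc costs as inputs, and outputs $F$ for all non-negative costs and prices.

The second kind is relevant when cuts or branching constraints place dual prices on arcs. The routines of [14] give variable-cost recursions whose sizes are bounded by their running times. The model also includes DP on the multi-graph, bidirectional DP [15] with a fixed meeting point, and any elimination of states that does not depend on the inputs.

A *derivation* is a tree obtained by starting at the output and recursively keeping one operand of each minimum and both operands of each sum. The sum of its leaves is a *term*, that is, a constant plus a non-negative integer combination of inputs. The output equals the minimum of the terms of all derivations. In particular, each of these terms is at least $F$.

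Suppose that some of the inputs are partitioned into $n$ *layers*. A *word* selects one input from each layer. Fix an affine function $\psi$ of the other inputs, and let $\ell_x$ be $\psi$ plus the sum of the inputs in the word $x$. A set $\Phi$ of words is *rigid* if:

- **(R1)** for each $x\in\Phi$, we have $\ell_x=F$ on a non-empty open set;
- **(R2)** whenever two terms are both at least $F$ for all permitted inputs, and their sum is $\ell_x+\ell_{x'}$ with $x,x'\in\Phi$, each of them equals $\ell_z$ for some $z\in\Phi$.

A derivation with term $\ell_x$, where $x\in\Phi$, is a *derivation of $x$*. Let $\Phi_g$ be the set of words in $\Phi$ that have a derivation containing the gate $g$. The *scope* of $g$ in such a derivation is the set of layers represented among the leaves below it.

Finally, a set of words is a *product* for a partition of the layers if it is closed under the following operation: take one of its words and, on one part, substitute the choices made by another.

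**Lemma 1** *Let $\Phi$ be rigid.*

*(a) Every word of $\Phi$ has a derivation.*

*(b) If $\Phi_g\neq\emptyset$, the scope of $g$ does not depend on the derivation, and $\Phi_g$ is a product for the scope and its complement. If $g$ is a sum, $\Phi_g$ is also a product for three parts: the scopes of the two operands, and the remaining layers.*

*(c) If $n\ge3$ is odd, every word of $\Phi$ lies in $\Phi_g$ for some sum $g$ whose three parts are non-empty and have size at most $(n-1)/2$. Two of these parts have size at least $n/4$.*

**Proof.** There are finitely many derivations, and distinct affine functions agree on at most a hyperplane. So (R1) gives (a).

For (b), take derivations of $x$ and $x'$ containing $g$, and exchange the subtrees at $g$. This gives two derivations containing $g$ whose terms sum to $\ell_x+\ell_{x'}$. By (R2), both derive words of $\Phi$. Each therefore uses every layer exactly once, so the exchanged subtrees have the same scope. The product property follows. If $g$ is a sum, the same exchange can be made at either operand.

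For (c), descend a derivation from the output for as long as some child has scope larger than $n/2$. The descent stops at a sum. Its operands have scopes of size at most $(n-1)/2$, which together exceed $n/2$. The claims follow. □

We also need a routine estimate.

**Lemma 2** *Consider $N$ pairwise independent random variables, each uniform on the same set of size $\Gamma$. With probability at least $1-\Gamma^2/N$, no value is taken more than $2N/\Gamma$ times.*

**Proof.** The number of occurrences of a given value has mean $N/\Gamma$ and variance at most $N/\Gamma$. Apply Chebyshev's inequality and sum over the values. □

## 4 A Lower Bound for Elementary Routes

Two savings are available for elementary routes. First, the set of serviced customers determines the load, so capacities need not add a factor $Q$. Second, with fixed costs one can pre-compute the cheapest route for every subset of $C$, which gives a recursion of size $\mathcal O(2^{|C|})$.

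With variable costs, however, the three factors in $2^{|C|}|\tilde A|T$ are needed simultaneously.

**Theorem 1** *Let $k$ be sufficiently large and let $25k^2\le M\le T\le M^{k/25}$. There is a Steiner m-TSPTW instance with at most $k$ customers, at most $M$ arcs and horizon at most $T$, for which every variable-cost recursion for elementary pricing has size $\Omega(2^kMT/k^5)$.*

**Proof.** Let $n$ be the odd member of $\{k,k+1\}$, and put

$$f=\lfloor M/(20n^2)\rfloor\ge1,\qquad p=\lfloor T/n\rfloor-2\ge T/(2n).$$

Take a depot and $n-1$ customers, and call them *terminals*. Join each ordered pair of distinct terminals by $f$ parallel *links*. A link is a two-arc path through its own junction.

The time of the first arc of a link, called its *weight*, is drawn independently and uniformly from $\{1,\dots,p\}$. The second arc has time 1, and we fix its cost at zero. Each link thus has one cost input, and the links leaving a terminal form a layer. A *tour* is a set of $n$ links forming a Hamiltonian cycle on the terminals. There are $(n-1)!f^n$ tours.

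*Choice of weights.* For counting only, give each terminal $f$ fictitious loops with random weights. For sets $S,H$ of $j$ terminals each, there are then $j!f^j$ sets of $j$ links with tail set $S$ and head set $H$. Their total weights modulo $p$ are uniform and pairwise independent, since each set contains a link missing from any given other one.

We have $nf\ge\sqrt{M/40}$. So for $j\ge n/4$ and large $k$,

$$j!f^j\ge\big(nf/(4e)\big)^{n/4}\ge4^nM^{n/10}.$$

There are at most $4^n$ pairs $(S,H)$, and $p^2\le M^{2k/25}$. By Lemma 2, the following holds with probability $1-o(1)$:

$(*)$ For all $S,H$ of equal size $j\ge n/4$, at most $2j!f^j/p$ of these link sets have any given total weight.

Call a tour *clean* if none of its links has the same weight as another link parallel to it. A given tour is unclean with probability at most $nf/p\le1/10$. By Markov's inequality, at least half of the tours are clean with probability at least $4/5$. Fix weights for which this and $(*)$ both hold.

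Let $t^*$ be the most frequent total weight among clean tours, and let $\Phi$ be the set of all tours of weight $t^*$. The number of clean tours in $\Phi$ is at least

$$\frac{(n-1)!\,f^n}{2np}.\tag{1}$$

Use unit service times, the horizon $t^*+2n-1\le T$, and time windows spanning the horizon. A tour servicing every customer is then feasible exactly when its weight is at most $t^*$.

*Rigidity.* Put $\psi=-\sum_i\pi_i$. Given $x\in\Phi$, let its links have costs in $(0,1)$, and let all other link costs and all prices exceed $n$. Then $x$ is optimal, which proves (R1).

Now let $\gamma+y\cdot c-a\cdot\pi$ be either of the two terms in (R2). Routes are elementary, so letting a single price tend to infinity shows that $a_i\le1$. The two terms have coefficients summing to 2, so $a_i=1$ for every $i$. Letting all prices tend to infinity together gives

$$\gamma+y\cdot c\ge F_0(c),$$

where $F_0(c)$ is the least cost of a feasible route servicing everyone.

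Taking $c=0$ gives $\gamma\ge0$, so both constants are zero. Taking all costs equal to 1 shows that the entries of $y$ sum to at least $n$, and hence to exactly $n$ in both terms. Finally, take cost 0 on the support of $y$ and 1 elsewhere. The support must then contain a feasible route through all $n$ terminals.

It follows that $y$ is a tour of weight at most $t^*$. The two weights sum to $2t^*$, so both tours belong to $\Phi$. This proves (R2).

*Counting.* Let $g$ be a gate as in Lemma 1(c), with parts of sizes $n_1\ge n_2\ge n_3\ge1$. Since $\Phi_g$ is a product consisting of tours of equal weight, the head set and the total weight of each part are constant on $\Phi_g$.

Property $(*)$ bounds the number of choices on each of the two larger parts. On the smallest part, the matching of tails to heads and all but one of the links determine the weight of the last link. In a clean tour, they therefore determine that link. So the number of clean tours in $\Phi_g$ is at most

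$$4\,n_1!\,n_2!\,n_3!\,f^{n-1}/p^2.\tag{2}$$

Put $h=(n-1)/2$. As $n_1,n_2,n_3\le h$, log-convexity of the factorial gives $n_1!n_2!n_3!\le(h!)^2$. Dividing (1) by (2), the number of gates is at least

$$\binom{2h}{h}\frac{fp}{8n}\ge\frac{2^{n-1}fp}{8n^2}=\Omega(2^kMT/k^5).\qquad\square$$

We remark that some upper limit on $M$ is necessary. Computing the multi-graph by DP and then pricing on it gives a variable-cost recursion of size $\mathcal O(kMT+2^kk^2T^2)$. Taking $M=T$ in Theorem 1 shows that the second summand is also optimal up to a polynomial in $k$.

## 5 Lower Bounds for Non-Elementary Routes

For non-elementary routes, knowing the costs in advance does not help in the worst case. Subsection 5.1 describes the instances, Subsection 5.2 treats planar networks, and Subsection 5.3 treats networks with few customers.

Throughout, $\alpha\ge1$ is a constant, on which all implied constants may depend. We assume that $M$ and $Q$ are sufficiently large in terms of $\alpha$, and that

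$$M\le T,\qquad TQ\le M^\alpha.\tag{3}$$

For the m-TSPTW, the same statements hold with $Q$ replaced by 1.

### 5.1 Construction of the instances

Fix an odd integer $L>200\alpha$, and put

$$b=\Big\lfloor\frac{\sqrt M}{20L}\Big\rfloor,\quad B=b^2,\quad p=2\Big\lfloor\frac{T}{16L}\Big\rfloor,\quad q=\Big\lfloor\frac{Q}{2L}\Big\rfloor,\quad\Gamma=pq.$$

For the m-TSPTW take $q=1$, which will make the capacity redundant. Note that $B=\Theta(M)$, $\Gamma=\Theta(TQ)$ and $2LB/p\le1/20$.

The network consists of $L$ *stages* in series. Single arcs lead from the depot to the first stage and from each stage to the next. A *return arc* leads from the last stage to the depot. Each stage has $B$ paths from entry to exit, called *options*, and each option has its own *key arc*. All stages of an instance are of the same type, which is one of the following.

- A *ladder* has directed paths $u_1,\dots,u_B$ and $v_1,\dots,v_B$, joined by rungs $u_j\to w_j\to v_j$. Its entry is $u_1$ and its exit is $v_B$. The customers $w_j$ form one layer, and the arcs $(u_j,w_j)$ are the key arcs.
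- A *bipartite stage* has two layers of $b$ customers each. The entry has an arc to every customer of the first layer, and every customer of the second has an arc to the exit. All $b^2$ arcs from the first layer to the second are present, and they are the key arcs.

In both cases there are at most $M$ arcs, and a word amounts to one option from each stage.

Draw the times of the key arcs uniformly from $\{1,\dots,p\}$ and the demands uniformly from $\{1,\dots,q\}$, all independently. For a choice of options on a set $J$ of stages, its *signature* is the pair consisting of its total key time and its total demand.

An option is *clean* if no other option of its stage has the same key time. For an option $(u,v)$ of a bipartite stage with key times $t$, we require in addition that

$$t(u,v)+t(u',v')\ne t(u,v')+t(u',v)\qquad(\forall u'\ne u,\ v'\ne v).\tag{4}$$

A word is clean if all its options are. We fix times and demands with three properties.

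- **(P1)** On any set $J$ of at least $L/64$ stages, at most $2B^{|J|}/\Gamma$ choices have any given signature.
- **(P2)** At least half of all words are clean.
- **(P3)** In every bipartite stage, the matrix with entries $(-1)^{t(u,v)}$ has spectral norm at most $3\sqrt b$.

Such data exist. Signatures reduced modulo $(p,q)$ are uniform and pairwise independent, since distinct choices differ in a key arc and in a customer. By Lemma 2, (P1) fails with probability at most $2^L\Gamma^2/B^{L/64}=o(1)$. A word is unclean with probability at most $2LB/p$, so (P2) fails with probability at most $1/10$. Lastly, the norm of a $b\times b$ matrix of independent fair signs, divided by $\sqrt b$, tends to 2 in probability [6]. So (P3) fails with probability $o(1)$.

Let $(t^*,d^*)$ be the most frequent signature of a clean word, and let $\Phi$ consist of all words with this signature. There are at most $2L^2\Gamma$ signatures, so the number of clean words in $\Phi$ is at least

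$$\frac{B^L}{4L^2\Gamma}.\tag{5}$$

Now complete the instance as follows.

1. Give time 1 to every service and every non-key arc other than the return arc. Along the route that services a word, these times sum to a constant $D\le L(B+3)$.
2. Give the return arc time $T-D-t^*$. This exceeds $T/2$, so no route makes two laps.
3. Set the horizon to $T$, all windows to $[0,T]$, and the capacity to $d^*\le Q$.
4. Give a key arc the cost $p+2q+1-t-d$, where $(t,d)$ is the signature of its option. Give all other arcs cost 1.

The route that services a word with signature $(t,d)$ is feasible exactly when $t\le t^*$ and $d\le d^*$. For a constant $c^*$, its cost is

$$c^*+(t^*-t)+(d^*-d).\tag{6}$$

**Lemma 3** *The set $\Phi$ is rigid for fixed-cost pricing, with $\psi=c^*$.*

**Proof.** For (R1), give large prices to the customers of $x$ and small prices to the rest.

For (R2), let $\gamma-a\cdot\pi$ be either term. A route performs at most one service in each layer. Letting the prices on one layer tend to infinity together shows that the entries of $a$ on that layer sum to at most 1. For the two terms together they sum to 2. Hence $a$ is the incidence vector of a word $z$.

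Next, let the prices on $z$ tend to infinity together, with all others zero. Since the term is at least $F$, the route servicing $z$ must be feasible and cost at most $\gamma$. By (6), $\gamma\ge c^*$. The two constants sum to $2c^*$, so equality holds, and (6) gives $z\in\Phi$. □

Given a partition of the layers, call a stage *split* if its layers lie in different parts, and *whole* otherwise.

**Lemma 4** *Let $R\subseteq\Phi$ be a product for a partition that splits $\sigma$ stages. Suppose that two of the parts each contain at least $L/64$ whole stages. Then at most $4B^{L-\sigma}/\Gamma^2$ words of $R$ have any prescribed options on the split stages. If a third part contains a whole stage, at most $4B^{L-\sigma-1}/\Gamma^2$ of these words are clean.*

**Proof.** Take two words of $R$ with the prescribed options, and substitute one part of the second into the first. The split stages are unchanged, and so is the total signature. Hence the two words have the same signature on the whole stages of that part.

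Applying (P1) to the two large parts gives the first bound. On the whole stages of the third part, all options but one determine the key time of the last. In a clean word they determine the last option, which saves a factor $B$. □

### 5.2 Planar networks

**Theorem 2** *Under (3), there is a Steiner VRPTW instance on a planar directed network of maximum degree three, with at most $M$ arcs, horizon $T$ and capacity at most $Q$, for which every fixed-cost recursion for non-elementary pricing has size $\Omega(MTQ)$.*

**Proof.** Use ladders. The network is planar, and at most three arcs meet any node. There are $L$ layers, and no stage can be split.

By Lemma 4, each gate supplied by Lemma 1(c) accounts for at most $4B^{L-1}/\Gamma^2$ clean words. By (5), there are at least $B\Gamma/(16L^2)=\Omega(MTQ)$ such gates. □

### 5.3 Networks with few customers

The ladder instance has $\Theta(M)$ customers. One might therefore hope for a recursion of size $\mathcal O(|C|TQ)$ in general, since there are only $|C|$ inputs. The next result rules this out. Its proof has to count minimisations as well as sums.

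**Theorem 3** *Under (3), there is a Steiner VRPTW instance with at most $\sqrt M$ customers, at most $M$ arcs, horizon $T$ and capacity at most $Q$, for which every fixed-cost recursion for non-elementary pricing has size $\Omega(MTQ)$.*

**Proof.** Use bipartite stages, so that there are $2L$ layers and $2Lb\le\sqrt M$ customers. Call a set *small* if it contains at most $324B^{L-1}/\Gamma^2$ clean words.

We claim that every clean $x\in\Phi$ lies in a small set of the form $\Phi_g$ or $\Phi_g\cap\Phi_{g'}$, where $g'$ is an operand of $g$. A recursion of size $s$ has at most $3s$ such sets. The claim and (5) therefore give $s=\Omega(B\Gamma)$, as required.

Fix a derivation of $x$. Descend from the output, always moving to a child of largest scope. A *fork* is a sum whose operands both have non-empty scope. The *side* of a fork is the scope of the operand that we do not follow. The scope changes only at forks, where it loses at most half of its layers.

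Let $g_1,g_2,g_3$ be the first three forks on the path whose scopes have size at most $L$. Consider the segment of the path from $g_1$ to the gate just after $g_3$. Every scope on this segment has size in $(L/16,L]$. We say that a gate splits a stage if its scope contains exactly one layer of that stage.

Suppose that a gate $g$ on the segment splits a set $I$ of stages. Let $U$ and $V$ be the projections of $\Phi_g$ onto the layers of these stages inside and outside the scope, respectively. For each $u\in U$, choose one extension to the scope that occurs in $\Phi_g$. For each $v\in V$, do the same on the complement. Any pair of these extensions forms a word of total key time $t^*$. Hence there are functions $\varphi,\chi$ such that

$$\sum_{i\in I}t_i(u_i,v_i)=\varphi(u)+\chi(v)\qquad(\forall u\in U,\ v\in V),\tag{7}$$

where $t_i$ is the matrix of key times of stage $i$, transposed if necessary.

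*Case 1: some gate $g$ on the segment splits $\sigma\ge2$ stages.* Form the Kronecker product of their sign matrices. By (P3), its norm is at most $(3\sqrt b)^\sigma$. By (7), its $U\times V$ submatrix has rank one. The entries are $\pm1$, so this submatrix has norm $\sqrt{|U||V|}$. Therefore

$$|U||V|\le(9b)^\sigma=(9/b)^\sigma B^\sigma.$$

If $\sigma\le L/32$, the scope and its complement each contain at least $L/64$ whole stages. Lemma 4 then gives

$$|\Phi_g|\le(9/b)^2\cdot4B^L/\Gamma^2=324B^{L-1}/\Gamma^2.$$

If $\sigma>L/32$, then $|\Phi_g|\le(9/b)^\sigma B^L=\mathcal O(B^{L-L/64})$. This is below $B^{L-1}/\Gamma^2$ for large $M$, because $L/64>2\alpha+1$. Either way, $\Phi_g$ is small.

From now on, every gate on the segment splits at most one stage. Say that a layer is *pinned* at $g$ if all words of $\Phi_g$ agree on it.

If a gate on the segment splits a stage, one of the two layers of that stage is pinned there. Indeed, let $x$ use the option $(u,v)$ in that stage. If neither layer were pinned, there would be $u'\in U\setminus\{u\}$ and $v'\in V\setminus\{v\}$, and (7) would contradict (4).

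Also, let $g$ be one of the three forks and let $g'$ be the next gate on the path. Any stage split by the three-part partition of $g$ is split by $g$ or by $g'$, so there are at most two such stages. The scope of $g'$ and the complement of the scope of $g$ each contain at least $L/64$ whole stages. Thus Lemma 4 applies to this partition.

*Case 2: the side of one of the three forks, say $g$, contains a whole stage.* Sum the second bound of Lemma 4 over all options on the split stages. This shows that $\Phi_g$ is small.

*Case 3: the side of one of the three forks, say $g$, has at least two layers but no whole stage.* Then exactly two stages are split, one by $g$ and one by $g'$. Since $\Phi_g\subseteq\Phi_{g'}$, each has a layer pinned at $g$. At most $b^2=B$ combinations of options therefore occur on these two stages. By Lemma 4, $\Phi_g$ is small.

*Case 4: each of the three sides is a single layer.* Each such layer is pinned at its fork. Otherwise, we could change one customer of $x$ without changing the total key time, although $x$ is clean.

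The scope sizes of $g_1,g_2,g_3$ are consecutive integers. Let $g$ be whichever of $g_2,g_3$ has a scope of odd size, and let $g^+$ be the fork before it. A scope of even size on the segment splits no stage. It follows that the sides of $g$ and $g^+$ are the two layers of one stage. Call them $X$ and $Y$, respectively.

Follow the path upwards from $g$ to $g^+$. Every gate before $g^+$ splits this stage, and so has $X$ or $Y$ pinned. Moreover, $X$ is pinned at $g$ and $Y$ is pinned at $g^+$. There are therefore consecutive gates $e,e^+$, with $e$ an operand of $e^+$, such that $X$ is pinned at $e$ and $Y$ is pinned at $e^+$.

All words of $\Phi_e\cap\Phi_{e^+}$ use the same option in the one stage split by $e$. Lemma 4, applied to $\Phi_e$, shows that this intersection has at most $4B^{L-1}/\Gamma^2$ words. It contains $x$, which proves the claim. □

The argument also applies to the standard VRPTW, if the triangle inequality is not required. Remove the junctions, replace the paths through them by arcs with the same cost and time, and give all other arcs a time exceeding $T$. The proof of Lemma 3 is unchanged. So the classical $\mathcal O(|C|^2TQ)$ recursion is optimal among fixed-cost recursions, up to a constant factor, when $T\ge|C|^2$ and $TQ$ is polynomial in $|C|$.

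## 6 Conclusion

Letchford and Nasiri showed that pricing on the road network can be much faster than pricing on the multi-graph. Within pure DP, and in the parameter ranges stated, no third representation can improve substantially on their worst-case bounds for the m-TSPTW. The non-elementary routine is optimal up to a constant factor, with or without capacities, even against unlimited pre-processing. The elementary routine is optimal up to a polynomial in $|C|$ when arc costs vary.

Three questions remain. The first is whether pre-processing helps with fixed costs when $|\tilde A|$ is much larger than $|C|^2$. The second is whether Theorem 1 has a planar analogue. The third is whether similar bounds hold for arbitrary linear programming formulations of the pricing problem.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin & D. Shabtay (2017) SETH-based lower bounds for subset sum and bicriteria path. arXiv:1704.04546.

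[2] H. Ben Ticha, N. Absi, D. Feillet, A. Quilliot & T. Van Woensel (2019) A branch-and-price algorithm for the vehicle routing problem with time windows on a road network. *Networks*, 73, 401–417.

[3] V. Chvátal (1980) Hard knapsack problems. *Oper. Res.*, 28, 1402–1411.

[4] M. Desrochers, J. Desrosiers & M.M. Solomon (1992) A new optimization algorithm for the vehicle routing problem with time windows. *Oper. Res.*, 40, 342–354.

[5] T. Garaix, C. Artigues, D. Feillet & D. Josselin (2010) Vehicle routing problems with alternative paths: an application to on-demand transportation. *Eur. J. Oper. Res.*, 204, 62–75.

[6] S. Geman (1980) A limit theorem for the norm of random matrices. *Ann. Probab.*, 8, 252–261.

[7] P. Hansen (1980) Bicriterion path problems. In G. Fandel & T. Gal (eds.) *Multiple Criteria Decision Making: Theory and Applications*, pp. 109–127. Heidelberg: Springer.

[8] M. Jerrum & M. Snir (1982) Some exact complexity results for straight-line computations over semirings. *J. ACM*, 29, 874–897.

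[9] S. Jukna (2014) Limitations of incremental dynamic programming. *Algorithmica*, 69, 461–492.

[10] S. Jukna (2015) Lower bounds for tropical circuits and dynamic programs. *Theory Comput. Syst.*, 57, 160–194.

[11] S. Jukna & I. Sergeev (2013) Complexity of linear Boolean operators. *Found. Trends Theor. Comput. Sci.*, 9, 1–123.

[12] K. Kluk & J. Nederlof (2025) Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121.

[13] E. Kushilevitz & N. Nisan (1997) *Communication Complexity*. Cambridge University Press.

[14] A.N. Letchford & S.D. Nasiri (2014) Pricing routines for vehicle routing with time windows on road networks. Working Paper 2014:2, Lancaster University Management School.

[15] G. Righini & M. Salani (2006) Symmetry helps: bounded bi-directional dynamic programming for the elementary shortest path problem with resource constraints. *Discr. Optim.*, 3, 255–273.
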